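# Exact Gaussian Privacy from Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian mechanism is the basic step of differentially private training. It releases the mean of $n$ vectors in the unit ball of $\mathbb R^d$ with $N(0,\sigma^2I)$ noise added. Running it on a minibatch saves time, but changes the output law and forfeits the full-batch guarantee of Gaussian or concentrated differential privacy. We determine how many records must be read to avoid this loss. Our algorithm has *exactly* the full-batch output law and reads $O(1/\sigma^2+\sqrt d/\sigma)$ records in expectation, for every $n$. If total variation error $\delta$ is allowed, $d$ can be replaced by $\min\{d,\log\frac1\delta\}$. Both bounds are optimal whenever they are below $n$. If only the privacy and the variance of the full-batch mechanism must be matched, the optimal batch size is $\Theta(\min\{n,\ 1/\sigma^2,\ \sqrt d/\sigma+1/(d\sigma^2)\})$.

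Our main sampler draws from an unbiased estimate of the output density. A second sampler applies the randomized midpoint method of Shen and Lee to the equation for a density instead of the equation for a trajectory. It reproduces continuous-time noisy gradient descent from single-example gradients, with no smoothness assumption and no dependence on $d$ in the number of gradients.

## 1 Introduction

We study the number of per-example gradients needed in differentially private learning. The standard private optimizers [1, 3] repeatedly take clipped gradients $x_1,\dots,x_n$, with $\|x_i\|\le1$ and mean $\bar x$, and release an estimate of
$$\bar x+\sigma Z,\qquad Z\sim N(0,I_d).\tag{1}$$
The release (1) itself satisfies $\mu$-Gaussian differential privacy (GDP) with $\mu=2/(n\sigma)$ [12], and hence zero-concentrated differential privacy (zCDP) [8]. This one number describes its entire privacy curve and composes without loss. However, computing $\bar x$ takes $n$ gradient evaluations.

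The usual remedy replaces $\bar x$ by the mean of $B$ random records. For $(\epsilon,\delta)$-privacy, a batch of size $\tilde O(1/\sigma)$ recovers the full-batch guarantee up to constants. For GDP and zCDP, subsampling gives no amplification. The far tail of the output is dominated by batches that contain the record in question, so the GDP parameter is $2/(B\sigma)=\mu n/B$. This failure is one reason why truncated CDP was introduced [7].

This leaves a basic question. Can a different algorithm read few records and keep the full-batch guarantee, and how few can it read? We answer it up to constant factors in two forms.

The stronger form asks for the law of (1) itself, so that every privacy and utility theorem about full-batch training carries over unchanged. We show that $\Theta(1/\sigma^2+\sqrt d/\sigma)$ records are necessary and sufficient. As far as we know, earlier algorithms that read $o(n)$ records were approximate. The best of them pay a logarithm of the error as a factor on $1/\sigma^2$ [9, 10, 15], and we improve that dependence to the optimal one.

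The weaker form asks only for an unbiased estimate with the same privacy and nearly the same variance. When $d\ge1/\sigma^2$, this still takes $\Theta(1/\sigma^2)$ records. In high dimension, concentrated privacy therefore needs a quadratically larger batch than $(\epsilon,\delta)$-privacy, whatever the algorithm. Table 1 collects the bounds.

| Algorithm | Records read | Output | GDP parameter |
|---|---|---|---|
| Full batch | $n$ | law of (1) | $\mu$ |
| Subsampled Gaussian [1, 3] | $B$ | Gaussian mixture | $\mu n/B$ |
| Rejection with stochastic queries [9, 10, 15] | $\sigma^{-2}\,\mathrm{polylog}\frac d{\sigma\delta}$ | within $\delta$ of (1) | not claimed |
| Theorem 4, $\delta>0$ | $\Theta\big(\sigma^{-2}+\sigma^{-1}\sqrt{\min\{d,\log\frac1\delta\}}\big)$ | within $\delta$ of (1) | not claimed |
| Theorem 4, $\delta=0$ | $\Theta(\sigma^{-2}+\sigma^{-1}\sqrt d)$ | law of (1) | $\mu$ |
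| Theorem 6 | $\Theta\big(\min\{\sigma^{-2},\frac{\sqrt d}\sigma+\frac1{d\sigma^2}\}\big)$ | unbiased, variance $\le1.01\,d\sigma^2$ | $\mu$ |

*Table 1: Expected number of records read. Every entry can be capped at $n$. Each $\Theta$ includes a lower bound for all algorithms.*

### 1.1 Contributions

Shen and Lee [25] discretize a differential equation by writing it as a fixed point equation
$$x(t)=x(0)+\int_0^tF(x(s))\,\mathrm ds$$
and replacing the integral by one evaluation at a random time. The value at that time is obtained from the same equation. The quadrature is unbiased, so its errors largely cancel.

We apply this idea in Section 4.3, and our main estimator, a product with a Poisson number of factors, can be written in a similar form. In both cases the unknown is a probability density. The equation is then linear, so the estimator stays unbiased through every level of the recursion, even if each level uses a single record. A sample from an unbiased estimate of a density is an exact sample from that density. The obstacle is that the estimate can be negative. We overcome it in three steps:

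1. We draw the midpoint from a non-uniform law, which makes each level a small perturbation of the identity.
2. We prove that the resulting estimate is positive on a large explicit set. The proof is a change of variables that also gives an efficient sampler.
3. We remove the remaining error by treating distant shells separately and adding a correction that reads three records on average.

The lower bounds use a separate observation. An algorithm that reads few records must, with a probability that is not too small, behave as it would on a quite different dataset. Gaussian tails forbid this.

### 1.2 Paper Organization

Section 2 reviews related work and Section 3 fixes the model. Section 4 gives the algorithms and theorems, and Section 5 states their limits. The proofs are in the appendices. Appendices A and B analyze the density estimator and its correction, and Appendix C proves the main result. Appendix D gives a criterion for GDP, which Appendices E and F use for the other two theorems.

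## 2 Background

### 2.1 Privacy of Subsampled Mechanisms

Most earlier work keeps the minibatch mean and refines either the analysis or the way batches are drawn. Bun, Dwork, Rothblum and Steinke [7] obtain amplification by restricting the range of Rényi orders. Dong, Roth and Su [12] recover GDP in a central limit, which can understate the privacy loss of a finite run [16]. Recent papers analyze and optimize the allocation of records to batches [11, 26]. Lin et al. [20] turn a very accurate approximate sampler into a GDP mechanism by perturbing its output. Ganesh and Talwar [14] control the Rényi error of discretized Langevin dynamics for smooth losses.

Menart and Nikolov [23] show that private smooth convex optimization to accuracy $\alpha$ needs $\tilde\Omega(\sqrt d/\alpha)$ gradients. With $\alpha=\sigma\sqrt d$, this corresponds to the scale $1/\sigma$ above. Our lower bound for zCDP is larger by a factor of $\min\{\sqrt d,1/\sigma\}$. Its use of group privacy follows the packing arguments of [8].

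### 2.2 Sampling from Unbiased Estimates

Products with a Poisson number of factors are a classical way to estimate exponentials without bias [4]. Bernoulli factories [19, 24] turn bounded unbiased estimates into coins, and we use both devices.

The closest earlier algorithms are the sampler of Gopi, Lee and Liu [15] and the first-order rejection sampler of Chen, Chewi, Daskalakis and Rakhlin [9, 10]. Specialized to linear losses, they give the third row of Table 1. The paper [15] also proves a lower bound of order $1/\sigma^2$, up to logarithms, for function value queries. Exact minibatch Markov chains, such as [27], preserve their target but reach it only in the limit.

For diffusions, random time grids yield unbiased estimators with signed weights [2, 18], and exact simulation is studied in [5, 6]. The sign step in Section 4.3 is a version of the Barker proposal [21], which [22] uses as a discretization with fixed steps. It is also close to the local randomizer of Duchi, Jordan and Wainwright [13]. Subsampling and composing that randomizer already gives the $1/\sigma^2$ upper bound in Theorem 6 with a constant factor lost in variance. In that regime, our contributions are the sharp constant and the lower bound.

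## 3 Notations and Definitions

We write $\phi$ for the standard Gaussian density in any dimension and $\Phi$ for the scalar distribution function. The letters $Z$ and $G$ denote a standard Gaussian vector and scalar, and $\mathrm i=\sqrt{-1}$. A procedure that may fail *has sub-density* $\nu$ if it returns a point of any given set $S$ with probability $\int_S\nu$.

### 3.1 Assumptions on the Data

A dataset $D$ consists of $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$. An algorithm reads records adaptively. Its *cost* is the expected number of reads on the worst dataset. A *random record* is $x_i$ for a fresh uniform index $i$.

Only the output is released, and the indices and running time stay hidden. We count operations in real arithmetic. Elementary functions, the $\chi^2$ distribution function and its inverse, and uniform random numbers have unit cost.

### 3.2 Gaussian and Concentrated Privacy

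Two datasets are neighbors if they differ in one record. Let $q_D$ be the output law on $D$, and write $q(f)=\int f\,\mathrm dq$. A mechanism is *$\mu$-GDP* if, for all neighbors and all measurable $f$ with values in $[0,1]$,
$$q_D(f)\le\Phi\big(\Phi^{-1}(q_{D'}(f))+\mu\big).$$
It is *$\rho$-zCDP* if the Rényi divergences satisfy $D_\alpha(q_D\|q_{D'})\le\alpha\rho$ for all $\alpha>1$. We use three known facts.

- An adaptive composition of $k$ mechanisms, each $\mu$-GDP, is $\sqrt k\,\mu$-GDP [12].
- A $\mu$-GDP mechanism is $\mu^2/2$-zCDP [12].
- Under $\rho$-zCDP, datasets that differ in $k$ records satisfy $D_\alpha\le\alpha\rho k^2$ [8].

## 4 Algorithms and Results

### 4.1 The Gaussian Mechanism as an Integral Equation

Let $\theta=1/\sigma\ge1$. After rescaling, the density of (1) is $p(y)=\phi(y-\theta\bar x)$. The densities $p_t=\phi(\cdot-t\bar x)$ solve $\partial_tp_t=-\langle\bar x,\nabla\rangle p_t$. Differentiating $e^{-\lambda(t-s)}p_s$ in $s$ gives, for any $\lambda>0$,
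$$p_t=e^{-\lambda t}\phi+\int_0^t\lambda e^{-\lambda(t-s)}\Big(1-\frac{\langle\bar x,\nabla\rangle}\lambda\Big)p_s\,\mathrm ds.\tag{2}$$

### 4.2 An Unbiased Estimator for Densities

To estimate (2), draw the midpoint $s$ so that $t-s$ is exponential with rate $\lambda$. If $s\le0$, return $\phi$. Otherwise replace $\bar x$ by a random record and estimate $p_s$ in the same way.

Take $t=\theta$ and $\lambda=4R$, where $R\ge128\theta$ is a parameter. The number $N$ of midpoints is Poisson with mean $M=4R\theta$. With random records $\xi_1,\dots,\xi_N$, the estimate is
$$K=\prod_{j=1}^N\big(1-\langle a_j,\nabla\rangle\big)\,\phi,\qquad a_j=\frac{\xi_j}{4R}.$$

**Lemma 1.** *For every $y$, $\mathbb E\,K(y)=p(y)$.*

Algorithm 1 samples from $K$ where it is positive. Its exact version uses the radii $R_k=2^k\max\{128\theta,8\sqrt d\}$, the shells
$$\mathcal S_0=\{\|y\|\le R_0\},\qquad\mathcal S_k=\{R_k/2<\|y\|\le R_k\}\quad(k\ge1),$$
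and the weights $w_0=1$ and $w_k=\mathbb P(\|Z\|\ge R_k/4)$ for $k\ge1$. Markov's inequality gives $w_k\le4^{-k}$. We also write $\nu_R(y)=\mathbb E[K(y);\,N\le R^2/4]$.

> **Algorithm 1: Sampler for the Gaussian Mechanism**
>
> **Procedure** Trial$(R)$
> 1. Draw $N\sim\mathrm{Poisson}(4R\theta)$. Fail if $N>R^2/4$.
> 2. Read random records $\xi_1,\dots,\xi_N$. Set $a_j=\xi_j/(4R)$ and $A=I-4\sum_ja_ja_j^\top$.
> 3. Draw $g\sim N(0,I)$ and set $z=A^{-1/2}g$. Fail if some $|\langle a_j,z\rangle|>1/2$.
> 4. With the probability in (6), return $y=z+\sum_j a_j/(1+\langle a_j,z\rangle)$. Otherwise fail.
>
> **Procedure** Approximate$(\delta)$
> 1. Repeat Trial$\big(\max\{128\theta,4\sqrt{\log(1/\delta)}\}\big)$ until it returns $y$. Output $\sigma y$.
>
> **Procedure** Exact
> 1. Draw $k\ge0$ with probability $\frac34\,4^{-k}$. Restart with probability $1-4^kw_k$.
> 2. Run Trial$(R_k)$, conditioning $g$ on $\|g\|\ge R_k/4$ if $k\ge1$. Restart unless it returns $y\in\mathcal S_k$.
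> 3. With probability $p(y)/(2\nu_{R_k}(y))$, output $\sigma y$. Otherwise restart.

The candidate $\sigma y$ is close to an ordinary noisy minibatch mean. The difference is that each record is reweighted according to its inner product with the noise.

**Lemma 2.** *Fix $N\le R^2/4$ and $\xi_1,\dots,\xi_N$. There is a set $\mathcal G\supseteq\{y:\max_j|\langle\xi_j,y\rangle|\le R\}$ on which $K>0$, and lines 3–4 of Trial have sub-density $\frac12K\mathbf 1_{\mathcal G}$. They take expected time polynomial in $N$ and $d$. If the returned point has $\|y\|>R/2$, then $\|g\|\ge R/4$.*

The last line of Exact involves the unknown mean. The next lemma implements it.

**Lemma 3.** *Given $y$ with $\|y\|\le R$, one can toss a coin of bias $p(y)/(2\nu_R(y))$ by reading three random records in expectation.*

The size of $R$ explains the cost. Positivity needs $R$ to exceed the projections $\langle\xi_j,y\rangle$. The mean of $y$ contributes $\theta$ to these. The noise contributes about $\sqrt{\log(1/\delta)}$ with probability $1-\delta$, and about $\sqrt d$ if every direction must be covered at once. A trial reads at most $4R\theta$ records on average, which gives the following bound. Appendix C contains the proof.

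**Theorem 4 (Main Result).** *Let $0<\sigma\le1$ and $0\le\delta\le1/40$, with $\log(1/0)=\infty$. The least cost of an algorithm whose output is within total variation distance $\delta$ of $N(\bar x,\sigma^2I_d)$ on every dataset is*
$$\Theta\left(\min\left\{n,\ \frac1{\sigma^2}+\frac{\sqrt{\min\{d,\log(1/\delta)\}}}\sigma\right\}\right).$$
*The constants are absolute. The upper bound is attained either by reading all records or by Algorithm 1, in expected time polynomial in $d$ and $1/\sigma$.*

Consider any optimizer that uses the data only through $T$ adaptive releases of the form (1). It may use projections, momentum or adaptive step sizes, and it is $\mu_T$-GDP with $\mu_T=2\sqrt T/(n\sigma)$. Calling Exact at each step reproduces the law of its whole trajectory with
$$O\big(n^2\mu_T^2+n\mu_T\sqrt{dT}\big)$$
expected gradient evaluations in place of $nT$.

### 4.3 A More General Algorithm

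We now let the gradients change continuously during training. Let $g_1,\dots,g_n:[0,T]\times\mathbb R^d\to\mathbb R^d$ be measurable with $\|g_i\|\le1$, let $\bar g$ be their mean, and consider
$$\mathrm dX_t=\bar g(t,X_t)\,\mathrm dt+\sigma\,\mathrm dW_t\tag{3}$$
with $X_0$ fixed. By Girsanov's theorem, (3) has a weak solution that is unique in law. It is the small-step limit of full-batch noisy gradient descent, whose composition bound is again $\mu_T=2\sqrt T/(n\sigma)$. A query now evaluates one $g_i$ at one point. Constant fields with $T=1$ and $X_0=0$ give back (1).

Here noise is added after every midpoint, so the derivative in (2) can act on that fresh Gaussian. It then amounts to a bias on the sign of the noise. Let $\psi_\eta$ denote clipping to $[-\eta,\eta]$.

> **Algorithm 2: Randomized Midpoint Method for Noisy Gradient Flow**
>
> **Procedure** Sign$_{\lambda,\eta}(\xi)$
> 1. Draw $Z$. Return $Z$ with probability $\frac12\big(1+\psi_\eta(\langle\xi,Z\rangle/\lambda)\big)$, and $-Z$ otherwise.
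>
> **Procedure** Midpoint$(t)$
> 1. Draw $E\sim\mathrm{Exp}(1)$ and set $\tau=(\sigma E/(2\lambda))^2$.
> 2. If $\tau\ge t$, return $X_0+\sigma\sqrt t\,Z$.
> 3. Set $y=$ Midpoint$(t-\tau)$ and draw a uniform index $i$.
> 4. Return $y+\sigma\sqrt\tau\cdot\mathrm{Sign}_{\lambda,1/8}\big(g_i(t-\tau,y)\big)$.
>
> **Output** Midpoint$(T)$. All gaps $\tau$ are drawn before the first query. If they call for more than $3\lambda^2T/\sigma^2$ queries, output $X_0$ instead.

**Theorem 5.** *Let $H=T/\sigma^2=n^2\mu_T^2/4$. Assume $H\ge1$ and $0<\delta\le1/40$, and set $\lambda=32\sqrt{\log(H/\delta)}$. Algorithm 2 makes $O(H\log(H/\delta))$ queries, with $O(d)$ operations for each. Its output is within total variation distance $\delta$ of $X_T$, and it is $2\mu_T$-GDP. Every algorithm with this accuracy on all such fields has cost $\Omega(H)$.*

### 4.4 The Batch Size Needed for Privacy Alone

An optimizer usually needs only an unbiased gradient with small variance. The next theorem shows that when $d\ge1/\sigma^2$, the term $1/\sigma^2$ in Theorem 4 is forced by privacy even then. Define
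$$B^*=\min\Big\{n,\ \frac1{\sigma^2},\ \frac{\sqrt d}\sigma+\frac1{d\sigma^2}\Big\}.$$

**Theorem 6.** *Let $1/n\le\sigma\le1$, and consider mechanisms whose output $Y$ satisfies $\mathbb EY=\bar x$ on every dataset.*

1. *For every $0<\eta\le1/10$, there is such a mechanism that is $\frac2{n\sigma}$-GDP, has $\mathbb E\|Y-\bar x\|^2\le(1+O(\eta))d\sigma^2$, and has cost $O_\eta(B^*)$.*
2. *For every $L\ge2$, any such mechanism that is $\frac L{(n\sigma)^2}$-zCDP and always has $\mathbb E\|Y-\bar x\|^2\le Ld\sigma^2$ has cost $\Omega_L(B^*)$.*

## 5 Limitations

We have not optimized constants or run experiments. When $n\le1/\sigma^2$, Theorem 4 says that nothing beats the full batch by more than a constant factor. The bounds in Theorem 5 differ by a logarithm. The lower bound in Theorem 6 concerns a release that is private on its own, as composition requires. It does not exclude a cheaper training procedure in which only the final model satisfies GDP.

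## A Properties of the Density Estimator

Throughout Appendices A–C, the condition $R\ge128\theta$ gives $M\le R^2/32$.

Apply the operator $\prod_j(1+\langle a_j,\nabla_a\rangle)$ at $a=0$ to the identity $\phi(y-a)=\phi(y)\,\mathbb Ee^{\langle a,y+\mathrm iZ\rangle}$, where inner products are extended bilinearly. This gives
$$K(y)=\phi(y)\,\mathbb E_Z\prod_{j=1}^N\big(1+\langle a_j,y+\mathrm iZ\rangle\big).\tag{4}$$

**Proof of Lemma 1.** We have
$$\mathbb EK(y)=\phi(y)\,\mathbb E\Big(1+\frac{\langle\bar x,y+\mathrm iZ\rangle}{4R}\Big)^N=\phi(y)\,\mathbb Ee^{\theta\langle\bar x,y+\mathrm iZ\rangle}=p(y).$$
The first step uses independence of the records, and the second uses $\mathbb Es^N=e^{M(s-1)}$. Fubini's theorem applies because the expected modulus of the product in (4) is at most $\mathbb Ee^{\theta(\|y\|+\|Z\|)}$. ∎

**Proof of Lemma 2.** Since $N\le R^2/4$, we have $\sum_j\|a_j\|^2\le1/64$.

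*The change of variables.* Write $u_j=\langle a_j,z\rangle$. On the closed convex set $\Omega=\{z:\max_j|u_j|\le1/2\}$, define
$$b_j=\frac{a_j}{1+u_j},\qquad c(z)=\sum_jb_j,\qquad\Psi(z)=z+c(z).$$
Then $\|c\|\le R/8$ and $\sum_j\|b_j\|^2\le1/16$. The Jacobian of $\Psi$ is $J=I-\sum_jb_jb_j^\top$, so $\det J\ge15/16$. Likewise $A\succeq\frac{15}{16}I$ and $\det A\ge15/16$.

The map $c$ is $1/16$-Lipschitz, so $\Psi$ is injective. Let $\mathcal G=\Psi(\Omega)$. Suppose $|\langle\xi_j,y\rangle|\le R$ for all $j$. Then $z\mapsto y-c(z)$ maps $\Omega$ into itself, because $|\langle a_j,y-c\rangle|\le1/4+1/32$. It is a contraction, so it has a fixed point, and $y\in\mathcal G$.

*Positivity.* For a polynomial $P$ and a real vector $m$,
$$\mathbb EP(Z+m)=\mathbb E\big[P(Z)e^{\langle m,Z\rangle-\langle m,m\rangle/2}\big].$$
Both sides are entire in $m$, so the identity also holds at $m=-\mathrm ic$. For $y=z+c(z)$ we have $y+\mathrm iZ=z+\mathrm i(Z-\mathrm ic)$. Hence (4) becomes
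$$K(y)=\phi(y)\,e^{\|c\|^2/2}\,\Gamma(z)\prod_j(1+u_j),\qquad\Gamma(z)=\mathbb E\prod_j(1+\mathrm iv_j)e^{-\mathrm iv_j},$$
where $v_j=\langle b_j,Z\rangle$. Since $\phi(y)e^{\|c\|^2/2}=\phi(z)e^{-\langle z,c\rangle}$, this reads
$$K(\Psi(z))=\phi(z)\,\Gamma(z)\,e^{\sum_j\chi(u_j)},\qquad\chi(u)=\log(1+u)-\frac u{1+u}.\tag{5}$$

By symmetry of $Z$, $\Gamma$ is real. The derivative of $(1+\mathrm iv)e^{-\mathrm iv}$ is $ve^{-\mathrm iv}$, so the $j$th factor in $\Gamma$ is within $v_j^2/2$ of $1$. Therefore
$$|\Gamma-1|\le\mathbb Ee^{\sum_jv_j^2/2}-1=(\det J)^{-1/2}-1\le0.04.$$
This proves that $K>0$ on $\mathcal G$.

*The acceptance step.* Let $r(z)=\Gamma(z)\det J\ge1/2$. If $Z$ is drawn from $N(0,J^{-1})$ instead, then $r(z)$ is the mean of
$$(\det J)^{1/2}\,\mathrm{Re}\prod_j(1+\mathrm iv_j)e^{-\mathrm iv_j-v_j^2/2},$$
which lies in $[-1,1]$. Thus $r\le1$, and we can toss coins of bias $(1-r)/2\le1/4$.

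Huber [19] shows that, for known $C>1$ and $\epsilon>0$, coins of unknown bias $q$ with $Cq\le1-\epsilon$ yield a coin of bias $Cq$ after at most $10C/\epsilon$ tosses in expectation. Taking $C=2$ and $\epsilon=1/2$, and negating the result, gives a coin of bias $r(z)$.

Since $\chi'(u)=u/(1+u)^2$, we have $\chi(u)\le2u^2$ for $|u|\le1/2$. Line 4 of Trial accepts with probability
$$\tfrac12(\det A)^{-1/2}\,e^{\sum_j(\chi(u_j)-2u_j^2)}\cdot r(z).\tag{6}$$
The factor in front of $r(z)$ is explicit and at most $1$.

The proposal $z$ has density $(\det A)^{1/2}\phi(z)e^{2\sum_ju_j^2}$. By (5), the accepted $z$ has sub-density $\frac12K(\Psi(z))\det J$ on $\Omega$. So $y=\Psi(z)$ has sub-density $\frac12K\mathbf 1_{\mathcal G}$.

Finally, $\|y\|>R/2$ implies $\|z\|\ge3R/8$, and then $\|g\|\ge\sqrt{15/16}\,\|z\|\ge R/4$. ∎

## B The Correction Coin

**Proof of Lemma 3.** Put $u=\langle y,\bar x\rangle$ and $v=\|\bar x\|^2$. By (4), $\mathbb E[K(y)\mid N]=\phi(y)P_N(u,v)$, where
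$$P_N(u,v)=\mathbb E_G\Big(1+\frac{u+\mathrm i\sqrt v\,G}{4R}\Big)^N$$
is a real polynomial whose coefficients do not depend on the data. As in Lemma 1, $\mathbb EP_N=e^{\theta u-\theta^2v/2}=p/\phi$. Hence $\nu_R=p\,(1-\Delta)$, with
$$\Delta(u,v)=e^{-\theta u+\theta^2v/2}\;\mathbb E\big[P_N(u,v);\,N>R^2/4\big].$$

Give power series the submultiplicative norm $\|\sum c_{jl}u^jv^l\|_*=\sum|c_{jl}|(2R)^j2^l$. Then
$$\begin{aligned}\|\Delta\|_*&\le e^{M/2+\theta^2}\;\mathbb E\Big[e^{N-R^2/4}\Big(\frac32+\frac{\sqrt2\,|G|}{4R}\Big)^N\Big]\\&=e^{(3e-1)M/2+\theta^2-R^2/4}\;\mathbb Ee^{\sqrt2\,e\theta|G|}\\&\le2e^{3.6M+9\theta^2-R^2/4}\ \le\ \tfrac15.\end{aligned}$$
The first step bounds the indicator by $e^{N-R^2/4}$. The second averages over $N$, the third uses $\mathbb Ee^{s|G|}\le2e^{s^2/2}$, and the last uses $R\ge128\theta\ge128$.

It follows that $p/\nu_R-1=\sum_{k\ge1}\Delta^k$ is a power series $\sum c_{jl}u^jv^l$ of norm at most $1/4$. Its coefficients are Taylor coefficients of an explicit exponential divided by an explicit polynomial. So $c_{jl}$ can be computed in time polynomial in $j$, $l$ and $R$.

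Draw $j,l\ge0$ with probability $2^{-j-l-2}$. Read $j+2l$ random records and form
$$U=2^{j+l+2}c_{jl}\prod_{s\le j}\langle y,\xi_s\rangle\prod_{s\le l}\langle\xi_s',\xi_s''\rangle.$$
Then $|U|\le4|c_{jl}|(2R)^j2^l\le1$ and $\mathbb EU=p(y)/\nu_R(y)-1$. Return heads with probability $(1+U)/2$. The expected number of reads is $\mathbb E(j+2l)=3$. ∎

## C Proof of Theorem 4

### C.1 Upper Bound

**Procedure Exact.** A round reaches line 2 at level $k$ with probability $\frac34w_k$. Whenever $N\le R_k^2/4$, the shell $\mathcal S_k$ lies in $\mathcal G$. By Lemma 2, including its last claim, the conditioned trial has sub-density $\nu_{R_k}/(2w_k)$ on $\mathcal S_k$. Hence one round has sub-density
$$\frac34w_k\cdot\frac{\nu_{R_k}}{2w_k}\cdot\frac p{2\nu_{R_k}}=\frac3{16}\,p\qquad\text{on }\mathcal S_k.$$
The shells partition $\mathbb R^d$. So each round succeeds with probability $3/16$, and the accepted $y$ has density exactly $p$.

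A round reads at most $\sum_k\frac344^{-k}\cdot4R_k\theta+3=6R_0\theta+3$ records in expectation. By Wald's identity, the cost is $O(\theta^2+\theta\sqrt d)$. Gaussian concentration gives $w_k\le e^{-R_k^2/128}$ for $k\ge1$, so the expected running time is polynomial.

**Procedure Approximate.** We use it when $\log(1/\delta)<d$. Set $\mathcal G=\emptyset$ if $N>R^2/4$. By Lemma 2, a trial has sub-density $\nu/2$, where $\nu=\mathbb E[K\mathbf 1_{\mathcal G}]$.

Let $Y,Z$ be independent standard Gaussian vectors and let $\Pi=\prod_j|1+\langle a_j,Y+\mathrm iZ\rangle|$. Lemma 1, identity (4) and the Cauchy–Schwarz inequality give
$$\|\nu-p\|_1\le\mathbb E[\Pi;\,Y\notin\mathcal G]\le\sqrt{\mathbb E\Pi^2\;\mathbb P(Y\notin\mathcal G)}.$$
For the first factor,
$$\mathbb E\Pi^2=\mathbb E_{Y,Z}\exp\mathbb E_\xi\Big[2\theta\langle\xi,Y\rangle+\frac\theta{4R}\big(\langle\xi,Y\rangle^2+\langle\xi,Z\rangle^2\big)\Big]\le\mathbb Ee^{2\theta G+G^2/4}\;\mathbb Ee^{G^2/4}=2e^{4\theta^2}.$$
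The first step averages over $N$ and the records. The second uses Jensen's inequality in $\xi$, together with $\|\xi\|\le1$ and $\theta\le R$. For the second factor, a Chernoff bound and a union bound give
$$\mathbb P(Y\notin\mathcal G)\le e^{(e-1)M-R^2/4}+2Me^{-R^2/2}\le2e^{2M-R^2/4}.$$
Thus $\|\nu-p\|_1\le2e^{2\theta^2+M-R^2/8}\le e^{-R^2/16}\le\delta$.

Normalizing $\nu$ moves it by at most another $\delta$ in $L^1$, so the total variation error is at most $\delta$. A trial succeeds with probability at least $1/3$. The cost is therefore at most $3M=O(\theta^2+\theta\sqrt{\log(1/\delta)})$.

### C.2 Lower Bound

Consider an algorithm of cost $m$. If the records are drawn i.i.d. from $P$ or from $Q$, the chain rule over first reads of records shows that the two output laws satisfy
$$\mathrm{KL}\le m\cdot\mathrm{KL}(P\|Q).\tag{7}$$

**The term $\theta^2$.** Let $u=\frac12\max\{\sigma,n^{-1/2}\}$. Draw the records i.i.d. from $\{\pm e_1\}$ with mean $ue_1$ or $-ue_1$. The first coordinate of (1) then has laws $P_\pm$ with means $\pm u$ and second moments at most $9u^2$. By the Cauchy–Schwarz inequality,
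$$2u=\int y\,\mathrm d(P_+-P_-)\le\sqrt{18u^2\cdot2\,\mathrm{TV}(P_+,P_-)},$$
so $\mathrm{TV}(P_+,P_-)\ge1/9$. The two output laws of the algorithm are then at distance at least $1/9-2\delta\ge1/20$.

One record has divergence $u\log\frac{1+u}{1-u}\le3u^2$. Pinsker's inequality and (7) give
$$m\ge\min\{n,\theta^2\}/150.\tag{8}$$

**The term $\theta\sqrt r$, where $r=\min\{d,\log\frac1\delta\}$.** By (8) we may assume $n\ge2$ and $\sqrt r\ge100\theta$. We may also assume $m\le n/8$, since otherwise we are done. Rescale the output by $\theta$.

Run the algorithm on the all-zero dataset. Let $\nu$ be its output law restricted to runs with at most $2m$ reads, which has mass at least $1/2$. Then $\min\{\nu,\phi\}=f\phi$ with $0\le f\le1$ and $\int f\phi\ge1/2-\delta$. Chebyshev's inequality gives $\mathbb P(\|Z\|<\sqrt d/2)\le0.1$. Hence the set
$$S=\{y:\ f(y)\ge1/8,\ \|y\|\ge\sqrt d/2\}$$
has Gaussian measure at least $1/4$.

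Let $t=\sqrt r/6$. On the event $\{Z_1\ge4t,\ \sum_{j\ge2}Z_j^2\le2d\}$ we have $Z_1/\|Z\|\ge2t/\sqrt d$. So for each $y\in S$, a uniform unit vector $e$ satisfies $\langle y,e\rangle\ge t$ with probability at least $\frac12\Phi(-4t)\ge4e^{-16t^2}$. By averaging, there is a unit vector $e$ such that $S_e=S\cap\{\langle y,e\rangle\ge t\}$ satisfies
$$\phi(S_e)\ge e^{-16t^2}\ge e^{-r/2}.$$

Now set a uniformly random set of $\lfloor n/2\rfloor$ records to $-e$ and the rest to zero. Any fixed set of at most $2m\le n/4$ indices contains only zeros with probability at least $4^{-2m}$. On that event the run is the same as on the all-zero dataset. So the averaged output law is at least $16^{-m}\nu$.

All these datasets have the same target $\phi(y+\theta\gamma e)$, with $\gamma=\lfloor n/2\rfloor/n\ge1/3$. On $S_e$ it is at most $e^{-\theta t/3}\phi(y)$. Therefore
$$\tfrac18\,16^{-m}\phi(S_e)\le e^{-\theta t/3}\phi(S_e)+\delta.$$
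Since $\delta\le e^{-r}$, we get $\frac1816^{-m}\le e^{-\theta\sqrt r/18}+e^{-r/2}\le2e^{-\theta\sqrt r/18}$. It follows that $m\ge\theta\sqrt r/50-1\ge\theta\sqrt r/100$. ∎

## D Properties of Gaussian Privacy

Let $\mathcal I=\phi\circ\Phi^{-1}$ on $[0,1]$. This function is concave and nonnegative. If probability measures satisfy $q\ge\kappa\pi$, then $q$ is a mixture that gives weight $\kappa$ to $\pi$. Hence, for $f$ with values in $[0,1]$,
$$\mathcal I(q(f))\ge\kappa\,\mathcal I(\pi(f)).\tag{9}$$

Next, let $F\in[0,1]$ be a random variable, possibly dependent on $G$. Let $\psi$ be odd and nondecreasing with $|\psi(u)|\le|u|$. Then
$$|\mathbb E[F\psi(G)]|\le\mathcal I(\mathbb EF).\tag{10}$$
To see this, write $\mathbb EF=\Phi(-t)$. The expectation is largest for $F=\mathbf 1\{G\ge t\}$, where it equals $\mathbb E[\psi(G);G\ge|t|]\le\phi(t)$. Replacing $G$ by $-G$ gives the other sign.

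**Lemma 7.** *Suppose that for each pair of neighbors there is a probability measure $\pi$ with $q_D,q_{D'}\ge\kappa\pi$ and $|q_D(f)-q_{D'}(f)|\le\mu'\,\mathcal I(\pi(f))$ for all $f$ with values in $[0,1]$. Then the mechanism is $(\mu'/\kappa)$-GDP.*

**Proof.** If $\pi(f)\in\{0,1\}$, then $q_D(f)=q_{D'}(f)$. Otherwise let $q_s=(1-s)q_{D'}+sq_D$, so that $0<q_s(f)<1$. By (9),
$$\Big|\frac{\mathrm d}{\mathrm ds}\Phi^{-1}(q_s(f))\Big|=\frac{|q_D(f)-q_{D'}(f)|}{\mathcal I(q_s(f))}\le\frac{\mu'}\kappa.$$
Integrate over $s\in[0,1]$. ∎

**Lemma 8.** *Let $0<\eta<1$. The output of $\mathrm{Sign}_{\lambda,\eta}(\xi)$ has density $\phi(z)\big(1+\psi_\eta(\langle\xi,z\rangle/\lambda)\big)$. If $\|\xi\|\le1$ and $\xi$ is a possibly randomized function of one random record, then the output is $\frac2{n\lambda(1-\eta)}$-GDP.*

**Proof.** The density formula holds because $\phi$ is even and $\psi_\eta$ is odd. It shows that $q_D\ge(1-\eta)\phi$. Replacing a record removes one term of weight $1/n$ from the mixture and adds another. By (10), $q_D(f)$ changes by at most $\frac2{n\lambda}\mathcal I(\phi(f))$. Apply Lemma 7 with $\pi=\phi$. ∎

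## E Proof of Theorem 5

**The midpoint identity.** Fix $t\le T$ and a smooth compactly supported $f$. Let $F(s)=\mathbb Ef(X_s+\sigma\sqrt{t-s}\,Z)$, with $Z$ independent of $X$. Itô's formula and Gaussian integration by parts show that $F$ is absolutely continuous, with
$$F'(s)=\frac{\mathbb E\big[f(X_s+\sigma\sqrt{t-s}\,Z)\,\langle\bar g(s,X_s),Z\rangle\big]}{\sigma\sqrt{t-s}}.$$

Let $h(s)=e^{-2\lambda\sqrt{t-s}/\sigma}$. This is the distribution function of the midpoint $t-\tau$, and $h'=\lambda h/(\sigma\sqrt{t-s})$. Integrating $(hF)'$ gives the analogue of (2):
$$\mathbb Ef(X_t)=h(0)\,\mathbb Ef(X_0+\sigma\sqrt t\,Z)+\int_0^th'(s)\,\mathbb E\Big[f(X_s+\sigma\sqrt{t-s}\,Z)\Big(1+\frac{\langle\bar g(s,X_s),Z\rangle}\lambda\Big)\Big]\mathrm ds.\tag{11}$$

**Number of queries.** Let $N$ be the number of queries without the cap. Then $N\ge k$ exactly when $\sum_{j\le k}E_j^2<4\lambda^2H$. We have $\mathbb EE^2=2$, $\mathbb EE^4=24$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So for $k>3\lambda^2H$,
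$$\mathbb P(N\ge k)\le e^{k/27}\big(\mathbb Ee^{-E^2/36}\big)^k\le e^{-k/108}.$$
Hence $\mathbb EN\le4\lambda^2H$, and the cap is exceeded with probability at most $e^{-\lambda^2/36}$.

**Accuracy.** By Lemma 8, the laws of the uncapped recursion satisfy (11) with $\langle\bar g,Z\rangle/\lambda$ replaced by $\frac1n\sum_i\psi_{1/8}(\langle g_i,Z\rangle/\lambda)$. At any point, this replacement changes the kernel in $L^1$ by at most
$$\epsilon=\lambda^{-1}\,\mathbb E(|G|-\lambda/8)_+\le\lambda^{-1}e^{-\lambda^2/128}.$$

Let $\mathrm{err}(t)\le2$ be the $L^1$ distance between the laws of Midpoint$(t)$ and $X_t$. The clipped kernel is a Markov kernel, so
$$\mathrm{err}(t)\le\mathbb E[\mathrm{err}(t-\tau)+\epsilon;\ \tau<t].$$
Iterating $k$ times gives $\mathrm{err}(T)\le\epsilon\,\mathbb EN+2\,\mathbb P(N\ge k)$. Let $k\to\infty$. Including the cap, the total variation error is at most
$$2\lambda He^{-\lambda^2/128}+e^{-\lambda^2/36}\le\delta.$$

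**Privacy.** The gaps do not depend on the data. Given the gaps, the output is computed from at most $3\lambda^2H$ adaptive sign steps. By Lemma 8 and composition, the GDP parameter is at most
$$\frac{16}{7n\lambda}\sqrt{3\lambda^2H}\le\frac{4\sqrt H}n=2\mu_T.$$

**Lower bound.** Take $X_0=0$ and split $[0,T]$ into $\lceil H\rceil$ equal slots. On each slot, let each $g_i$ equal $e_1$ or $-e_1$. A query reveals one of these $n\lceil H\rceil$ vectors, and $X_T/T$ is their mean plus $N(0,I/H)$ noise. By (8), the cost is at least $H/150$. ∎

## F Proof of Theorem 6

### F.1 Upper Bound

The full batch gives the bound $n$. We treat the other two terms in $B^*$ separately.

**Cost $O_\eta(1/\sigma^2)$.** Let $\lambda=\eta^{-1}\sqrt{2\log(2/\eta)}$ and $k=\lfloor(1-\eta)^2\lambda^2/\sigma^2\rfloor$, so that $k\ge(1-\eta)^3\lambda^2/\sigma^2$. Read $k$ random records. Round each record $x$ without bias to $\xi=\pm x/\|x\|$, or to $\pm e_1$ if $x=0$. Then apply $\mathrm{Sign}_{\lambda,\eta}$.

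By Gaussian integration by parts, each result has mean $\beta\bar x/\lambda$, where $\beta=\mathbb P(|G|\le\eta\lambda)\ge1-\eta$. Its expected squared norm is $d$. Output the sum of the results times $\lambda/(\beta k)$. This is unbiased, and its variance is at most $\lambda^2d/(\beta^2k)\le(1-\eta)^{-5}d\sigma^2$. By Lemma 8 and composition, it is $\frac2{n\sigma}$-GDP.

**Cost $O_\eta(\sqrt d/\sigma+1/(d\sigma^2))$.** Pad the records with zeros to dimension $d'=d+\lceil1/\eta\rceil$. We use the Euclidean $K$-norm noise of [17]: let $\zeta\in\mathbb R^{d'}$ have density proportional to $e^{-\|z\|/b}$. Set
$$b=\frac{e^{2\eta}\sigma}{\sqrt{d'-1}},\qquad B=\Big\lceil\max\Big\{\frac1{\eta b},\frac1{\eta d\sigma^2}\Big\}\Big\rceil.$$
If $B\ge n$, use the full batch. Otherwise add $\zeta$ to the mean of $B$ records drawn without replacement, and keep the first $d$ coordinates. Each coordinate of $\zeta$ has variance $(d'+1)b^2$. The total variance is therefore at most $1/B+d(d'+1)b^2\le(1+O(\eta))d\sigma^2$.

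For privacy, let the neighbors differ in $x$ versus $x'$. For $\|a\|\le1$, let $\pi_a$ be the law of the noisy mean in $\mathbb R^{d'}$ when the batch consists of $a$ and $B-1$ uniformly chosen common records. A shift of length at most $1/B$ changes the noise density by a factor of at most $e^\eta$. Every batch can be generated as $B-1$ uniform common records and one further record. Hence
$$q_D,q_{D'}\ge e^{-\eta}\pi_0,\qquad\pi_0\ge e^{-\eta}\pi_a,\qquad q_D-q_{D'}=\frac Bn(\pi_x-\pi_{x'}).$$

Let $a=x'+s(x-x')$ and $\omega=\zeta/\|\zeta\|$, and let $F$ be the value of a test $f$ at the noisy mean. Then
$$\Big|\frac{\mathrm d}{\mathrm ds}\pi_a(f)\Big|=\frac{|\mathbb E[F\langle\omega,x-x'\rangle]|}{Bb}\le\frac{2\,\mathcal I(\pi_a(f))}{Bb\sqrt{d'-1}}\le\frac{2e^\eta\,\mathcal I(\pi_0(f))}{Bb\sqrt{d'-1}}.$$
For the second step, multiply $\omega$ by an independent $\chi_{d'}$ variable, whose mean is at least $\sqrt{d'-1}$. The product is standard Gaussian, so (10) applies. The third step is (9).

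Integrating over $s$ and applying Lemma 7 gives the GDP parameter $2e^{2\eta}/(nb\sqrt{d'-1})=2/(n\sigma)$.

### F.2 Lower Bound

Let the mechanism have cost $m$, and put $\rho=L/(n\sigma)^2$. Below, $C$ denotes absolute constants.

**A bound that does not use privacy.** Let $x_i=s_ie_1$ with independent uniform signs, and let $S$ be the sum of the distinct signs that are read. Then $\mathbb ES^2\le m$, and the unread signs have mean zero given the run. Unbiasedness gives $1=\mathbb E[Y_1\sum_is_i]=\mathbb E[Y_1S]$. By the Cauchy–Schwarz inequality,
$$m\ge\frac1{Ld\sigma^2+1/n}.\tag{12}$$
It remains to prove $m=\Omega_L(\min\{n,\sigma^{-2},\sqrt d/\sigma\})$.

**The datasets.** Let $\gamma=\min\{1/2,\sigma\sqrt d\}$ and $t=\gamma/\sigma$, so that $n\gamma\ge t\ge1/2$. Draw a uniform unit vector $e$ and set $x_i=\beta_ie$, with $\beta\in\{0,1\}^n$. Write $\mathbb P_\gamma$ when the $\beta_i$ are i.i.d. Bernoulli$(\gamma)$. Define
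$$V=\sqrt d\,\frac{\langle Y,e\rangle}{\|Y\|},\qquad U=\frac{\|Y\|}{\sigma\sqrt d},$$
with $V=0$ if $Y=0$.

If $\beta=0$, then $Y$ is independent of $e$, so $\mathbb P(|V|\ge v)\le2e^{-v^2/2}$. If $\beta$ has $k$ ones, group privacy at order $2$ and the Cauchy–Schwarz inequality give
$$\mathbb P(|V|\ge v\mid\beta)\le\sqrt2\,e^{\rho k^2-v^2/4}.\tag{13}$$

**An event that is likely at density $\gamma$.** Integrating (13) gives $\mathbb E[V^4\mid\beta]\le C(1+\rho k^2)^2$. Since $\mathbb E_\gamma k^4\le C(n\gamma)^4$, we get $\mathbb E_\gamma V^4\le CL^2t^4$. The variance bound gives $\mathbb E_\gamma\|Y\|^2\le\gamma^2+\gamma/n+Ld\sigma^2$, so $\mathbb E_\gamma U^2\le3L$.

Unbiasedness gives $\mathbb E_\gamma[UV]=t$. By Hölder's inequality, $\mathbb E_\gamma[UV;\mathcal A]\le CLt\,\mathbb P_\gamma(\mathcal A)^{1/4}$ for any event $\mathcal A$. So there is $p_L>0$, depending only on $L$, such that
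$$\mathbb E_\gamma[UV;\mathcal A^c]\le t/2\quad\Longrightarrow\quad\mathbb P_\gamma(\mathcal A)\ge p_L.\tag{14}$$

We apply (14) twice. On runs with no reads, $Y$ is independent of $e$, so $m\ge p_L$. Next, fix $\mathcal A=\{V\ge v\}$ with $v=t/(2\sqrt{3L})$. Then $\mathbb E_\gamma[UV;\mathcal A^c]\le v\,\mathbb E_\gamma U\le t/2$, so $\mathbb P_\gamma(\mathcal A)\ge p_L$.

**The same event is rare at a lower density.** Let $\gamma_0=\gamma/(40L)$ and $k_0=4n\gamma_0$. Then $\rho k_0^2\le v^2/8$, and a Chernoff bound gives $\mathbb P_{\gamma_0}(k>k_0)\le e^{-k_0/2}$. By (13),
$$\mathbb P_{\gamma_0}(\mathcal A)\le\sqrt2\,e^{-v^2/8}+e^{-k_0/2}\le3\exp\Big(-\frac{\min\{t^2,n\gamma\}}{96L}\Big).$$

**Conclusion.** Given $e$, one record has divergence at most $\gamma\log(40L)$ between the two densities. By (7) and data processing,
$$m\gamma\log(40L)\ \ge\ \mathbb P_\gamma(\mathcal A)\log\frac1{\mathbb P_{\gamma_0}(\mathcal A)}-\log2\ \ge\ \frac{p_L\min\{t^2,n\gamma\}}{96L}-\log6.$$

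Recall that $n\gamma\ge t$. If $t$ exceeds a constant $t_L$, the term $\log6$ can be absorbed, and $m=\Omega_L(\min\{\gamma/\sigma^2,n\})$. This is the required bound.

If $t\le t_L$, then either $\sigma\ge1/(2t_L)$ or $d\le t_L^2$. In the first case $m\ge p_L$ suffices, and in the second case (12) suffices. Combining these bounds with (12) gives $m=\Omega_L(B^*)$. ∎
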